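# Stochastic Almost-Safest and Shortest Path Problems Are ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A Stochastic Safest and Shortest Path problem (S³P) first maximizes the probability of reaching the goal, then minimizes the goal-cost, which is the mean cost of the successful runs. With unit costs, it is solvable in polynomial time. We ask whether anything is lost by putting safety first: does another stationary policy, possibly randomized, have a smaller goal-cost? We prove that this question is complete for the existential theory of the reals, so it is as hard as solving arbitrary systems of real polynomial equations. This holds with unit costs, two actions per state, one state lying on all cycles, and all policies succeeding with probability above 0.99. Under a lower bound on the goal-probability, goal-cost minimization is ∃ℝ-complete even without cycles. In both settings, the optimal stationary policies can reproduce the solution set of any polynomial system in the unit cube. In particular, every algebraic number between 0 and 1 is an action probability of some unique optimal policy.

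## Introduction

When dead-ends are present, a policy is commonly judged by how often it reaches the goal and by how much it pays when it does. Teichteil-Königsbuch (2012) showed that these two metrics are finite for every stationary policy, and defined S³Ps by optimizing them in that order. Kolobov, Mausam, and Weld (2012) studied a closely related criterion, and Busatto-Gaston et al. (2023) gave a polynomial-time algorithm for unit costs. Since strict priority to safety can be too conservative, Otsubo (2024) and Roche, Watanabe, and Chanel (2026) only require the goal-probability to exceed a given floor.

One could expect this relaxation to be mild. For ordinary expected costs, such a floor leads to a linear program, which yields an optimal stationary policy with rational action probabilities (Altman 1999). Conditional costs are known to be harder when policies can use the whole history. Baier et al. (2017) proved that maximizing them requires memory, and that the threshold problem is PSPACE-complete in acyclic models. Yet that hardness needs large binary-coded rewards, since their algorithm is pseudo-polynomial. For stationary policies, ∃ℝ-completeness is known when several states must share the same probabilities, as in parametric or partially observable models (Junges et al. 2021), and when the behaviors of two processes are compared (Kiefer and Tang 2024). We know of no such result, nor of any universality theorem, for the conditional cost of one fully observable process.

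In this paper, we show that the mean length of successful runs, as a function of a stationary policy, can encode every polynomial system. We first build processes whose goal-cost expresses a large space of polynomials. We then find a squaring gadget in that space. This gives a universality theorem, in the spirit of the one for Nash equilibria (Datta 2003), and the following classification of unit-cost threshold problems. Only its last column comes from earlier work.

| Transition graph | No floor | Arbitrary floor | Maximal floor (S³P) |
|---|---|---|---|
| Acyclic | NP-complete | ∃ℝ-complete | Polynomial |
| One state on all cycles | ∃ℝ-complete | ∃ℝ-complete | Polynomial |
| Arbitrary | ∃ℝ-complete | ∃ℝ-complete | Polynomial |

Finally, we prove that it is already ∃ℝ-complete to decide whether any stationary policy is shorter than the S³P solution.

**Goal-oriented Markov Decision Processes.** An MDP has finitely many states and actions, rational transition probabilities $T(s,a,s')$, rational costs $c(s,a,s')$, an initial state $I$, and an absorbing cost-free goal $G$. It has *unit costs* if all transitions from non-goal states cost 1. Ignoring the loops on absorbing states, it is *acyclic* if its transition graph has no cycle, and it is a *retry* MDP if some state lies on every cycle. Unless stated otherwise, a *policy* is stationary and possibly randomized: it plays action $a$ with probability $\pi(s,a)$ at each visit to $s$.

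**The existential theory of the reals.** The class ∃ℝ consists of the problems that reduce in polynomial time to the satisfiability, over the reals, of Boolean combinations of polynomial equations and inequalities. It lies between NP and PSPACE (see Schaefer, Cardinal, and Miltzow 2024). We use two known results.

- **(F1)** It is ∃ℝ-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$ (Abrahamsen, Adamaszek, and Miltzow 2022). After rescaling, the same holds for rational quadratic systems over $[0,1]^n$.
- **(F2)** Let $n\ge2$, and let a polynomial of degree at most 4 have integer coefficients of absolute value at most $H$. Its minimum over $[0,1]^n$ is either zero or at least $\big(2^{4-n/2}\max(H,6n)\,4^n\big)^{-n8^n}$ in absolute value (Jeronimo, Perrucci, and Tsigaridas 2013, Theorem 1).

## Stochastic *Almost-Safest* and Shortest Path Problems

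**Goal-probability and goal-cost.** Let $P^\pi$ be the probability that $\pi$ reaches $G$ from $I$. Let $J^\pi$ be the expected accumulated cost when failed runs are counted as zero. If $P^\pi>0$, the goal-cost is $C^\pi=J^\pi/P^\pi$. We usually omit the superscript. We write $P^*$ for the largest goal-probability, and $C^*$ for the least goal-cost among the policies that achieve it.

**Relaxed optimization criterion.** Given a rational *floor* $p$, a policy is *feasible* if $P>0$ and $P\ge p$. It is *optimal* if it minimizes $C$ among feasible policies. The *threshold problem* asks, for a given rational $\theta$, whether some feasible policy has $C\le\theta$. The case $p=P^*$ is the S³P criterion at $I$. When $p=0$, we say that there is no floor.

**Rounds.** Suppose that every cycle passes through $I$. A *round* starts in $I$ and ends when the run is absorbed or returns to $I$. Let $\gamma$ and $r$ be the probabilities that it ends in $G$ and in $I$. Let $J_G$ and $J_I$ be the expectations of its cost multiplied by the indicators of these two events. Conditioning on the first round gives

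$$P=\gamma+rP,\qquad J=J_G+J_I\,P+rJ. \tag{1}$$

**Illustrative example.** From $I$, the agent moves with equal probabilities to $G$ at cost 8, or to a state $s$ at cost 1. In $s$, the action *careful* costs 4 and leads to $G$ or $I$ with equal probabilities. The action *hasty* costs 1 and leads to a dead-end or $I$ with equal probabilities. If *careful* is played with probability $a$, then $r=1/4$, $\gamma=(2+a)/4$, $J_G=4+5a/4$ and $J_I=(2+3a)/4$. By eq. 1,

$$P=\frac{2+a}{3},\qquad C=\frac{17}{3}+a+\frac{6}{2+a}.$$

The S³P solution is $a=1$. Both deterministic policies have goal-cost $26/3\simeq8.67$, so comparing them suggests that safety is free. Yet $a=\sqrt6-2$ achieves $11/3+2\sqrt6\simeq8.57$, and this irrational policy is the unique optimum without a floor.

## Evaluating stationary policies in block networks

The cost of a transition is weighted in $J$ by the probability of arriving at its source, and by the probability of succeeding from its target. We design networks in which these two factors are simple polynomials, so that choosing costs amounts to choosing a combination of their products.

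**Block networks.** Fix a rational $\varepsilon\in(0,1)$ and a number $m\ge2$ of blocks, and let $\delta=1/(12m)$. The states are $I$, $G$, an absorbing dead-end, and the triples $(b,k,\sigma)$. Here $b\in\{1,\dots,m\}$ is a *block*, $k\in\{0,1,2\}$ is a *stage*, and $\sigma\in\{0,1\}$ is a *flag*. Each block has two parameters $x_b,y_b\in[2,3]$, set by the policy. Three kinds of transitions leave $(b,k,\sigma)$.

- *Advance*, with probability $1/2$. If $k<2$, the run moves to stage $k+1$ of the same block. A flag 0 stays 0. A flag 1 stays 1 with probability $x_b-2$ if $k=0$, and with probability $y_b/3$ if $k=1$. If $k=2$, the run moves to $G$ with probability $1-\varepsilon+\varepsilon\sigma$, and otherwise to the dead-end.
- *Jump*, with probability $\delta$ to each of the $6(m-b)$ states of the later blocks.
- *Exit*, with the remaining probability $b/(2m)$.

From $I$, the run moves to each state of block $b$ with probability $\delta\big(1-\tfrac{17}{2}(b-1)\delta\big)$. These probabilities are positive and total at most $1/2$. With the remaining probability, the run exits. All exits lead to $G$ in the *acyclic network*, and to $I$ in the *retry network*.

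Only two states per block offer a choice. In $(b,0,1)$, the two actions keep the flag upon advancing with probabilities 1 and 0. In $(b,1,1)$, they keep it with probabilities 1 and $2/3$. The policy plays the first action with probability $x_b-2$ in the former state, and $y_b-2$ in the latter. A block may be declared *simple*, which removes the first action of $(b,1,1)$ and so fixes $y_b=2$. Other blocks are *full*. Policies correspond exactly to choices of the free parameters.

Let $z_b=x_by_b\in[4,9]$, and let $\bar z$ be the mean of $z_1,\dots,z_m$. We define two rational vector spaces of functions of the policy:

$$\mathcal V=\operatorname{span}\big\{\varphi\psi:\ \varphi\in\{1,x_b,z_b\},\ \psi\in\{1,y_{b'},z_{b'}\},\ b<b'\big\},$$

$$\mathcal W=\mathcal V+\operatorname{span}\{z_1^2,\dots,z_m^2\}.$$

The space $\mathcal V$ contains all affine functions of $z_1,\dots,z_m$, and all products $z_bz_{b'}$ with $b\ne b'$. Hence $\mathcal W$ contains all quadratic polynomials in $z_1,\dots,z_m$.

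**Theorem 1. (Goal-costs of block networks).** *The goal-probabilities of the acyclic and retry networks are, respectively,*

$$P=1-\frac{\varepsilon(30-\bar z)}{288}\qquad\text{and}\qquad P=1-\frac{\varepsilon(30-\bar z)}{42}. \tag{2}$$

*In particular, $1-\varepsilon<P<1$. Let $Q\in\mathcal V$ in the acyclic case, or $Q\in\mathcal W$ in the retry case. One can compute in polynomial time rationals $\theta,\eta>0$ and a unit-cost MDP of the same kind, with the same policies and goal-probabilities, such that every policy satisfies*

$$P\,(C-\theta)=\eta\,Q. \tag{3}$$

*Proof.* The sequence of pairs $(b,k)$ visited in a round is a Markov chain that depends neither on the flags nor on the policy.

*Arrival probabilities.* We show by induction on $b$ that a round enters each state of block $b$ from outside that block with probability $\delta$. When this holds for a block, its stages are visited with probabilities $2\delta$, $3\delta$ and $7\delta/2$, which sum to $17\delta/2$. The earlier blocks therefore jump to a given state of block $b$ with total probability $\tfrac{17}{2}(b-1)\delta^2$. The transition from $I$ brings this to $\delta$.

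Let $f(s)$ be the probability that a round visits $s$. Adding the advances inside a block, we obtain

$$f(b,0,1)=\delta,\qquad f(b,1,1)=\frac{\delta x_b}{2},\qquad f(b,2,1)=\delta\Big(1+\frac{z_b}{12}\Big). \tag{4}$$

A round ends by an advance with probability $m\cdot7\delta/4=7/48$, and otherwise by an exit. It ends in the dead-end with probability

$$\frac{\varepsilon}{2}\sum_b\Big(\frac{7\delta}{2}-f(b,2,1)\Big)=\frac{\varepsilon(30-\bar z)}{288}.$$

This is the failure probability of the acyclic network. Dividing by $7/48$ gives that of the retry network, which proves eq. 2.

Now $z_b^2-m\bar z z_b\in\mathcal V$, and $\bar z$ is an affine function of $P$. So in either network, for any rational $p$, every $Q\in\mathcal W$ can be written as

$$Q=V+(P-p)\Lambda,\qquad V\in\mathcal V,\quad \Lambda\text{ linear in }z_1,\dots,z_m. \tag{5}$$

*Success probabilities.* Let $h(s)$ be the probability that the current round, continued from $s$, ends in $G$. Let $\Delta(b,k)=h(b,k,1)-h(b,k,0)$. Jumps and exits do not depend on the current flag, so only advances contribute to this difference:

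$$\Delta(b,2)=\frac{\varepsilon}{2},\qquad \Delta(b,1)=\frac{\varepsilon y_b}{12},\qquad \Delta(b,0)=\frac{\varepsilon(z_b-2y_b)}{24}. \tag{6}$$

*Signed costs.* Fix $b<b'$ and stages $k,k'$. Give cost $+1$ to the jump from $(b,k,1)$ to $(b',k',1)$, and cost $-1$ to the jump from $(b,k,1)$ to $(b',k',0)$. This pair contributes $\delta f(b,k,1)\Delta(b',k')$ to $J_G$. It contributes nothing to $J_I$, because the two targets have the same probability of returning to $I$. By eqs. 4 and 6, combinations of such pairs make $J_G$ equal to any element of $\mathcal V$. In the acyclic network $J=J_G$, so we can achieve $J=Q$.

In the retry network, a cost 1 on the exit from $(b,k,1)$ contributes $\frac{b}{2m}f(b,k,1)$ to $J_I$ and nothing to $J_G$. So $J_I$ can independently be made any affine function of $z_1,\dots,z_m$. Write $Q=V+P\Lambda$ by eq. 5, and choose $J_G=7V/48$ and $J_I=7\Lambda/48$. Since $1-r=7/48$, eq. 1 gives $J=Q$.

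*Positive costs.* Let $c$ be these signed costs, and choose a rational $\eta>0$ with $\eta|c|\le1$. Give level 0 to the start of a round, level $3b+k-2$ to $(b,k,\sigma)$, and level $D=3m+1$ to the end of a round. Charge each transition twice its increase in level, plus $\eta c$. All costs now lie in $[1,2D+1]$.

The level costs of any round total $2D$. Their contribution to $J$ is therefore $2D(\gamma+rP)/(1-r)=\theta P$, where $\theta=2D/(1-r)$. This number does not depend on the policy, because $r=0$ or $r=41/48$. Thus $J=\theta P+\eta Q$, which is eq. 3.

*Unit costs.* Replace each transition of cost $\kappa$ by a chance move into one of two corridors, made of new single-action states and ending at the original target. Their total lengths are $\lfloor\kappa\rfloor$ and $\lfloor\kappa\rfloor+1$, with probabilities chosen so that the mean length is $\kappa$. The length does not affect the rest of the run, so $P$ and $J$ are unchanged. Any cycle still passes through $I$. There are $O(m^3)$ states, and all numbers have polynomial bit length. □

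## Solving polynomial systems with goal-costs

Theorem 1 lets us impose linear equations on $z_1,\dots,z_m$, by adding up their squares. Nonlinear equations are less immediate. We would like to force $x_b=y_b$, so that $z_b$ becomes a square. However, $x_b$ can be read only from arrival probabilities and $y_b$ only from success probabilities, so the penalty $(x_b-y_b)^2$ is not available.

We use instead the inequality of arithmetic and geometric means, in the form that underlies the polynomial of Motzkin (1967). For positive numbers, $x^2y+xy^2+\ell^3-3xy\ell$ is nonnegative and vanishes only when $x=y=\ell$. Its terms $xz$ and $yz$, where $z=xy$, can be obtained from copies of $z$ stored in a later and an earlier block. Its term $\ell^3$ is handled by using the inequality twice, so that the cubic parts cancel.

**The squaring gadget.** A gadget consists of seven consecutive blocks. Each simple block has one action probability $a=z_b/2-2\in[0,1]$. In order, the gadget has:

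- two simple blocks, whose values of $4+5a$ are named $v$ and $v'$;
- two full blocks, with parameters $(x,y,z)$ and $(x',y',z')$;
- two simple blocks, whose values of $4+5a$ are named $u$ and $u'$;
- one simple block, whose action probability is named $w$.

Let $\ell=2+w$ and $\ell'=3-w$, which both lie in $[2,3]$. Define

$$\Gamma=xu+yv-\ell(u+v+z)+\ell^3+(u-z)^2+(v-z)^2,$$

and define $\Gamma'$ in the same way from the primed quantities. Finally, let $q=z-4-4w$.

**Lemma 1.** *(i) $\Gamma+\Gamma'\in\mathcal W$. (ii) $\Gamma+\Gamma'\ge(q-w^2)^2/108$. (iii) For each $w\in[0,1]$, the sum $\Gamma+\Gamma'$ vanishes for exactly one choice of the other parameters of the gadget, namely $x=y=\ell$, $u=v=\ell^2$, $x'=y'=\ell'$ and $u'=v'=\ell'^2$.*

*Proof.* (i) The quantity $u$ is affine in the $z$-value of a block after that of $x$, so $xu\in\mathcal V$. Likewise $v$ comes from a block before that of $y$, so $yv\in\mathcal V$. The same holds for $x'u'$ and $y'v'$. Since $\ell^3+\ell'^3=35-15w+15w^2$, the rest of $\Gamma+\Gamma'$ is a quadratic polynomial in the $z$-values.

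(ii) Put $\alpha=x-\ell$ and $\beta=y-\ell$. Expanding with $z=xy$ gives

$$y\alpha^2+x\beta^2+\ell\alpha\beta=xz+yz+\ell^3-3\ell z,$$

and therefore

$$\Gamma=y\alpha^2+x\beta^2+\ell\alpha\beta+\alpha(u-z)+\beta(v-z)+(u-z)^2+(v-z)^2.$$

As $x,y,\ell\in[2,3]$, the first three terms total at least $2(\alpha^2+\beta^2)-3|\alpha\beta|\ge(\alpha^2+\beta^2)/2$. Moreover, for all real $\alpha$ and $e$,

$$\tfrac12\alpha^2+\alpha e+e^2-\tfrac16(\alpha^2+e^2)=\tfrac13\big(\alpha+\tfrac32e\big)^2+\tfrac1{12}e^2\ge0.$$

Applying this to $(\alpha,u-z)$ and $(\beta,v-z)$ yields

$$6\Gamma\ge\alpha^2+\beta^2+(u-z)^2+(v-z)^2. \tag{7}$$

The primed version of eq. 7 shows that $\Gamma'\ge0$. Finally $q-w^2=z-\ell^2=y\alpha+\ell\beta$, whose square is at most $18(\alpha^2+\beta^2)\le108\,\Gamma$.

(iii) By eq. 7 and its primed version, the listed values are necessary. They lie in the allowed ranges $[2,3]$ and $[4,9]$, and they make $\Gamma$ and $\Gamma'$ vanish. □

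**Encoding a system.** Call a system over $[0,1]^n$ *separable* if its equations have the form $E_j(w,w^2)=0$, where $E_j$ is a rational affine function and $w^2=(w_1^2,\dots,w_n^2)$. Its *residual* is $F(w)=\sum_jE_j(w,w^2)^2$.

Every rational polynomial system over the unit cube can be made separable. First name products by new variables until all equations are quadratic. Then introduce $w_{ij}=(w_i+w_j)/2$, and replace $w_iw_j$ by $2w_{ij}^2-(w_i^2+w_j^2)/2$. The new variables lie in $[0,1]$ and are rational polynomials in the old ones. For quadratic systems this takes polynomial time, so solvability of separable systems is ∃ℝ-hard by (F1).

Take one gadget per variable $w_i$. For $w\in[0,1]^n$, let $\pi_w$ be the policy given by Lemma 1(iii) in every gadget. Its action probabilities are rational polynomials in $w$.

**Lemma 2.** *For a separable system with residual $F$, one can compute in polynomial time a function $Q\in\mathcal W$ such that $Q\ge F(w)$ for every policy. The zeros of $Q$ are exactly the policies $\pi_w$ with $F(w)=0$.*

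*Proof.* Let $\|E_j\|$ be the Euclidean norm of the coefficients of $E_j$, and set

$$Q=2\sum_jE_j(w,q)^2+\Big(1+216\sum_j\|E_j\|^2\Big)\sum_i(\Gamma_i+\Gamma_i').$$

All $w_i$ and $q_i$ are affine in the $z$-values, so $Q\in\mathcal W$. By the Cauchy–Schwarz inequality,

$$E_j(w,w^2)^2\le2E_j(w,q)^2+2\|E_j\|^2\sum_i(q_i-w_i^2)^2.$$

Summing over $j$ and using Lemma 1(ii) gives $F\le Q$. If $Q=0$, the policy is $\pi_w$ by Lemma 1(iii). At $\pi_w$ we have $q=w^2$, and hence $Q=2F(w)$. □

**Universality of optimal policies.** From now on, $\varepsilon$ is any fixed rational in $(0,1)$. Call an MDP *elementary* if it has unit costs, at most two actions per state, and goal-probability above $1-\varepsilon$ under every policy.

**Theorem 2.** *Let $X\subseteq[0,1]^n$ be the solution set of a system of rational polynomial equations. One can construct both (I) an elementary retry MDP without a floor, and (II) an elementary acyclic MDP with a floor, each with a rational $\theta$ such that:*

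- *every feasible policy has $C\ge\theta$;*
- *reading the action probabilities in $n$ designated states is a bijection from the feasible policies with $C=\theta$ onto $X$, and its inverse is given by rational polynomials.*

*For quadratic systems, the constructions take polynomial time.*

*Proof.* We may assume that the system is separable, since the added variables are rational polynomials in the original ones. For (I), apply Theorem 1 to the function $Q$ of Lemma 2.

For (II), the floor will replace the cycles. Append $2n$ simple blocks to the $7n$ gadget blocks. Let $\widehat Q\in\mathcal W$ be the sum of $Q$ and of the terms $(z_b-z_{b+1})^2$ over consecutive new blocks. Take the floor $p=1-37\varepsilon/432$. By eq. 2, $P=p$ if and only if $\bar z=16/3$, that is, $\sum_bz_b=48n$.

Under $\pi_w$, the $z$-values of gadget $i$ total

$$\ell_i^2+\ell_i'^2+16+\tfrac45(\ell_i^2+\ell_i'^2-8)+4+2w_i=37+2w_i-\tfrac{18}{5}w_i(1-w_i),$$

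which lies in $[36,39]$. With a common $z$-value in $[4,6]$, the new blocks can contribute any total in $[8n,12n]$. So each $w\in X$ extends to exactly one policy with $\widehat Q=0$ and $P=p$, and this policy is polynomial in $w$. By Lemma 2, there are no other such policies.

Write $\widehat Q=V+(P-p)\Lambda$ as in eq. 5. Let $K$ be 1 plus nine times the sum of the absolute coefficients of $\Lambda$, so that $K>\Lambda$ for every policy. The function $V+K(P-p)$ belongs to $\mathcal V$. Theorem 1 thus provides an elementary acyclic MDP in which

$$P(C-\theta)=\eta\big[\widehat Q+(P-p)(K-\Lambda)\big].$$

For a feasible policy, both terms in the bracket are nonnegative. They both vanish exactly when $\widehat Q=0$ and $P=p$. □

When $X$ is nonempty, the set of optimal policies is therefore a copy of $X$. For instance, let $\xi\in(0,1)$ be algebraic, with minimal polynomial $\mu$ and rational isolating interval $[\xi_-,\xi_+]$. The equations $\mu(w_1)=0$ and $w_1=\xi_-+(\xi_+-\xi_-)w_2$ give an MDP whose unique optimal policy plays an action with probability $\xi$. Similarly, any nonempty finite simplicial complex is homeomorphic to a set of optimal policies. It suffices to impose $\sum_iw_i=1$, and $\prod_{i\in Y}w_i=0$ for each non-face $Y$.

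**Complexity of the threshold problem.** We can now establish the table of the introduction.

**Theorem 3.** *The threshold problem is ∃ℝ-complete. It remains so for elementary retry MDPs without a floor, and for elementary acyclic MDPs with a floor.*

*Proof.* Hardness follows from (F1) and Theorem 2. For membership, take variables $\pi(s,a)$ describing a policy, and variables $P(s)\ge0$, $J(s)$ and $\mathrm{rank}(s)$. Let $T^\pi(s,s')=\sum_a\pi(s,a)T(s,a,s')$. Require $P(G)=1$ and $J(G)=0$. For each $s\ne G$, require $P(s)=\sum_{s'}T^\pi(s,s')P(s')$, together with one of the following conditions:

- $P(s)=J(s)=0$;
- $P(s)>0$, some $s'$ satisfies $T^\pi(s,s')P(s')>0$ and $\mathrm{rank}(s')<\mathrm{rank}(s)$, and
$$J(s)=\sum_{a,s'}\pi(s,a)T(s,a,s')\big[c(s,a,s')P(s')+J(s')\big].$$

The equations are limits of the evaluation equations of Teichteil-Königsbuch (2012). The true values satisfy all requirements, with distances to $G$ as ranks.

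Conversely, take any solution. The states with $P(s)=0$ are closed under $T^\pi$, so they cannot reach $G$. All other states can reach $G$, by following decreasing ranks. The restriction of $T^\pi$ to the non-goal states among them therefore has spectral radius below 1. Hence the linear equations determine $P$ and $J$, which must be the true values. It remains to require $P(I)>0$, $P(I)\ge p$ and $J(I)\le\theta P(I)$. □

In the acyclic case, this hardness is due to stationarity. If policies may count their steps, then $P$ and $J$ are linear in the occupation measures of an unfolded MDP of polynomial size, and a linear program solves the unit-cost problem. The next proposition shows that cycles and floor cannot both be removed, unless NP = ∃ℝ.

**Proposition 1.** *In an acyclic MDP without a floor, some deterministic policy is optimal whenever $P^*>0$. The corresponding threshold problem is NP-complete, even for elementary MDPs.*

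*Proof.* No run visits a non-absorbing state twice, so a policy can draw all its actions in advance. Its pair $(P,J)$ is thus a convex combination of the pairs of deterministic policies. Those with $P=0$ also have $J=0$, so its goal-cost is a weighted average of deterministic goal-costs. This proves the first claim and membership in NP.

For hardness, we reduce from Max-Cut. Take one simple block per vertex, with action probability $a_i$. Apply Theorem 1 to $k-\sum_{ij}(a_i+a_j-2a_ia_j)\in\mathcal V$, where the sum is over edges. A deterministic policy has $C\le\theta$ exactly when it cuts at least $k$ edges. □

**Improving on the S³P solution.** We finally return to our initial question, in which the threshold is the S³P value itself and the inequality is strict.

**Theorem 4.** *Given a unit-cost MDP with $P^*>0$, deciding whether some policy has $C<C^*$ is ∃ℝ-complete. It remains so for elementary retry MDPs in which $P^*=1$ and no deterministic policy has $C<C^*$.*

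*Proof.* The value $C^*$ is computable in polynomial time (Busatto-Gaston et al. 2023), so membership follows as in Theorem 3.

For hardness, take a separable system with integer coefficients, at least two variables, and residual $F_0$. By (F2), we can compute an integer $N$, polynomially bounded in the input size, such that $\min F_0$ is either zero or greater than $2^{-2^N}$. We use repeated squaring inside a single inequality, following Schaefer and Štefankovič (2024). Add variables $t_0,\dots,t_N\in[0,1]$ and the equations $t_0-1/8=0$ and $t_{i+1}-t_i^2=0$. Let $Q$ be given by Lemma 2 for the enlarged system, and put

$$R=Q-t_N^2/64\in\mathcal W.$$

If the original system is solvable, some policy has $Q=0$ and $t_N=8^{-2^N}$, and hence $R<0$.

Conversely, suppose that some policy has $R\le0$, and write $\tau=t_N$. If $\tau=0$, then $Q=0$, which forces $t_N=8^{-2^N}$, a contradiction. So $\tau>0$. Since $Q$ bounds the residual, every equation holds up to an error of at most $\tau/8\le1/8$. By forward induction, all $t_i$ are at most $1/4$.

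Whenever $t_{i+1}\ge\tau$, we have $t_{i+1}\le t_i^2+t_{i+1}/8$, and thus $t_{i+1}\le2t_i^2\le t_i$. Backward induction from $t_N=\tau$ shows that this applies to every $i<N$. Hence $2t_{i+1}\le(2t_i)^2$ for all $i<N$, and

$$0<t_N\le2^{-2^N}. \tag{8}$$

It follows that $F_0\le\tau^2/64<2^{-2^N}$ at this policy, so the original system is solvable. Eq. 8 also shows that the policy is not deterministic.

Apply Theorem 1 to $R$, and add a new initial state with two actions. The action *safe* reaches $G$ surely, through corridors of mean length $\theta+1$. The action *risky* moves to $I$ in one step. The result is an elementary retry MDP. Since every policy has goal-probability below 1 from $I$, the safest policies are those that play *safe* surely. Thus $P^*=1$ and $C^*=\theta+1$.

If *risky* is played with probability $\rho$, eq. 3 shows that the metrics at the new initial state satisfy

$$P\,(C-C^*)=\rho\,\eta\,R.$$

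So some policy has $C<C^*$ if and only if the original system is solvable, and no deterministic policy does. □

The proof has two further consequences. First, every optimal policy without a floor plays *risky* surely if the system is solvable, and *safe* surely otherwise. Finding just the first action of an optimal policy is therefore ∃ℝ-hard. Second, take a fixed solvable system and let $N$ grow. We obtain MDPs of size polynomial in $N$ in which the S³P goal-cost can be improved, but, by eq. 8, only by playing some action with a positive probability of at most $2^{-2^N}$. Written as a fraction, such a probability needs exponentially many bits.

## Conclusion

Giving priority to safety fixes the probability of success from every visited state, which makes the goal-cost an ordinary expected cost. We showed that relaxing this priority lets stationary policies express arbitrary polynomial systems, even when all policies are nearly safe and all steps cost the same. Either one retry state or one floor on the goal-probability is enough. Unless NP = ∃ℝ, the existence of a shorter stationary policy does not even have certificates that can be checked in polynomial time.

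Our results concern exact optimization over stationary policies, and the differences of goal-cost in our reductions can be very small. It remains to determine how well the best stationary goal-cost can be approximated, and whether ∃ℝ-hardness persists for controllers with a fixed number of memory states greater than one.

## References

Abrahamsen, M.; Adamaszek, A.; and Miltzow, T. 2022. The art gallery problem is ∃ℝ-complete. *Journal of the ACM* 69(1).

Altman, E. 1999. *Constrained Markov Decision Processes*. Chapman & Hall/CRC.

Baier, C.; Klein, J.; Klüppelholz, S.; and Wunderlich, S. 2017. Maximizing the conditional expected reward for reaching the goal. In *Proc. TACAS'17*. arXiv:1701.05389.

Busatto-Gaston, D.; Chakraborty, D.; Majumdar, A.; Mukherjee, S.; Pérez, G. A.; and Raskin, J.-F. 2023. Bi-objective lexicographic optimization in Markov decision processes with related objectives. arXiv:2305.09634.

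Datta, R. S. 2003. Universality of Nash equilibria. *Mathematics of Operations Research* 28(3).

Jeronimo, G.; Perrucci, D.; and Tsigaridas, E. 2013. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization* 23(1). arXiv:1112.0544.

Junges, S.; Katoen, J.-P.; Pérez, G. A.; and Winkler, T. 2021. The complexity of reachability in parametric Markov decision processes. *Journal of Computer and System Sciences* 119. arXiv:2009.13128.

Kiefer, S., and Tang, Q. 2024. Minimising the probabilistic bisimilarity distance. In *Proc. CONCUR'24*.

Kolobov, A.; Mausam; and Weld, D. S. 2012. A theory of goal-oriented MDPs with dead ends. In *Proc. UAI'12*.

Motzkin, T. S. 1967. The arithmetic-geometric inequality. In *Inequalities*. Academic Press.

Otsubo, R. 2024. Stochastic shortest path problem with failure probability. arXiv:2409.16672.

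Roche, M.; Watanabe, Y.; and Chanel, C. P. C. 2026. Minimizing conditional cost with goal-reachability guarantee in stochastic shortest paths with dead-ends. In *Proc. SoCS'26*. doi:10.1609/socs.v19i1.43081.

Schaefer, M.; Cardinal, J.; and Miltzow, T. 2024. The existential theory of the reals as a complexity class: A compendium. arXiv:2407.18006.

Schaefer, M., and Štefankovič, D. 2024. Beyond the existential theory of the reals. *Theory of Computing Systems* 68. arXiv:2210.00571.

Teichteil-Königsbuch, F. 2012. Stochastic safest and shortest path problems. In *Proc. AAAI'12*.
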